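# Sharp Large-Signal Stability Criteria for the Sampled-State Model of Constant On-Time Buck Converters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Current-sensor interference can destabilize a constant on-time current-mode buck converter. The existing large-signal criterion that accounts for voltage-dependent inductor ramps is only sufficient, and it weakens as the off-time limits widen. We derive necessary and sufficient criteria for the same sampled-state model, with a resistive load and a fixed current command. Let the interference lie in the sector $[-a,b]$ relative to the instantaneous falling ramp, and let $\kappa$ be the steady-state period divided by $L/R+T_{\rm on}/2$. With mid-on-time voltage sampling and a sufficiently large output capacitor, the model is globally asymptotically stable if and only if $a<\min\{1/2,1/\kappa\}$. This covers all trajectories whose output voltage stays between zero and the input voltage, including those on which the off-time limiter acts. Other sampling instants shift the threshold by at most $O(1/C)$. When $b<1/\kappa-1/2$ and the limiter is inactive, the mid-on-time result needs only the capacitor condition of the existing criterion.

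## I. Introduction

Constant on-time current-mode converters regulate the valley of the inductor current in every switching cycle. This makes them fast, but it also feeds sensor interference directly into the switching instants. A designer needs to know how much interference the loop tolerates during a large transient.

Classical analyses of the current loop hold the inductor ramps fixed [1]. In that setting, Cui and Avestruz proved global stability when the interference slope is less than half of the sensed ramp [2], and they developed methods to enlarge this margin [3]. Fang obtained local bifurcation boundaries for constant on-time control from sampled-data models [4].

The closest work is [5], which lets the ramps depend on the output voltage in the switching-synchronized sampled-state space (*5S*) model of [6]. Its main result, Corollary 2, uses the small-gain theorem to guarantee global stability when

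$$
g(\hat\alpha,\hat\beta)<\frac1\kappa\,\frac{T_s^{\min}}{T_s^{\max}},
\qquad
T_s^{\max}\Big(1+\frac{T_{\rm on}}{2\tau_2}\Big)<\tau_1. \tag{1}
$$

Here $\tau_1=RC$, $\tau_2=L/R$, and $\kappa=T_s^{\rm ss}/(\tau_2+T_{\rm on}/2)$. The steady-state, shortest and longest periods are $T_s^{\rm ss}$, $T_s^{\min}$ and $T_s^{\max}$. The function $g$ bounds the $\mathcal L_2$ gain of the current block over the interference sector $[\hat\alpha,\hat\beta]=[-a,b]$. We know of no stronger large-signal result for the coupled model.

We show that the true boundary is

$$
a<\min\{1/2,\;1/\kappa\} \tag{2}
$$

in each of the following cases:

- The voltage is sampled at the middle of the on-time, $b<1/\kappa-1/2$, and the second inequality in (1) holds. As in [5], the comparator ends every cycle (Theorem 1).
- The capacitance exceeds a bound $C_0$ that is independent of $a$, and either the voltage is sampled at the middle of the on-time or $\kappa>2$. Here $b$ and the off-time limits are arbitrary but fixed. The limiter may override the comparator, and the output voltage is assumed to stay in $(0,V_{\rm in})$ (Theorem 2).

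For other sampling instants and large $C$, we locate the threshold to within $O(C^{-2})$ when $\kappa<2$ and $O(C^{-1})$ when $\kappa=2$. We also remove the factor $T_s^{\min}/T_s^{\max}$ from (1) with no additional assumption.

The proofs draw on three established ideas: polyhedral Lyapunov functions [7], the incremental energy of Sanders and Verghese [8], and the maximum of two Lyapunov functions for an interconnection [9]. The main new step is a correction to the incremental energy that cancels the coupling between the blocks to leading order, however far the period moves from its steady-state value.

The rest of the paper has four parts: (i) Section II sets up the model; (ii) Section III proves the criteria; (iii) Section IV applies them to the two designs in [5]; (iv) Section V concludes.

## II. *5S* Model of the Constant On-Time Buck Converter

### A. Converter and Parameters

The converter has a resistive load $R$ and a fixed current command. The output voltage $v[n]$ is sampled once per on-time, at a position set by $\lambda\in[0,1]$, with $\lambda=1/2$ the midpoint. The inductor ramps are $m_1[n]=(V_{\rm in}-v[n])/L$ and $m_2[n]=v[n]/L$.

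At equilibrium the output voltage is $V_{\rm out}\in(0,V_{\rm in})$, the period is $T_s^{\rm ss}=T_{\rm on}+T_{\rm off}$, and the valley current is $I_v=V_{\rm out}/R-V_{\rm out}T_{\rm off}/(2L)$. The period $T_s[n]=T_{\rm on}+t_{\rm off}[n]$ lies in $[T_s^{\min},T_s^{\max}]$, where $T_{\rm on}\le T_s^{\min}<T_s^{\rm ss}<T_s^{\max}$.

Let $\tilde i$, $\tilde v$ and $\tilde t$ be the deviations from equilibrium of the delayed valley current, the sampled voltage and the off-time. We normalize by

$$
x=\frac{L\,\tilde i}{V_{\rm out}T_s^{\rm ss}},\qquad
u=\frac{\tilde v}{V_{\rm out}},\qquad
d=\frac{\tilde t}{T_s^{\rm ss}},\qquad
\theta=1+d\in[\theta_{\min},\theta_{\max}].
$$

Besides $\kappa$, the model has the parameters

$$
\varepsilon=\frac{T_s^{\rm ss}}{\tau_1}\Big(1+\frac{T_{\rm on}}{2\tau_2}\Big),\qquad
\bar\varepsilon=\varepsilon\theta_{\max},\qquad
h=\Big(\lambda-\frac12\Big)\frac{T_{\rm on}T_s^{\rm ss}}{LC}. \tag{3}
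$$

These are proportional to $1/C$, whereas $\kappa$ does not depend on $C$. The second inequality in (1) is $\bar\varepsilon<1$, and the small-ripple assumptions behind the model [5, Eqs. (7), (8)] amount to $\bar\varepsilon\ll1$. Direct substitution gives

$$
|h|\le\frac{\kappa\varepsilon\theta_{\min}}2,\qquad
\frac1\kappa-\frac12=\frac{L I_v}{V_{\rm out}T_s^{\rm ss}}. \tag{4}
$$

Thus $\kappa\le2$ exactly when the steady-state valley current is nonnegative. From now on we omit the cycle index and mark the next cycle by a superscript $+$.

### B. Current Block Modeling

The inductor equation [5, Eq. (5a)] is $\tilde i^+=\tilde i-T_s^{\rm ss}\tilde v/L-m_2\tilde t$. In normalized form,

$$
x^+=x-D,\qquad D=u+e=d+\theta u,\qquad e=(1+u)d. \tag{5}
$$

The comparator trips when $\tilde i^++\psi(\tilde t)=0$, where $\psi$ is the deviation of the interference from its equilibrium value. The sector hypothesis of [5] is $-\psi(\tilde t)=\delta m_2\tilde t$, where $\delta\in[-a,b]$ may change arbitrarily between cycles. We take $0\le a<1$ and $0\le b<\infty$. A cycle ended by the comparator is called *regular*, and it satisfies

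$$
x^+=\delta e. \tag{6}
$$

The analysis in [5] imposes (6) in every cycle. We also consider cycles ended by the off-time limiter. At the upper limit the comparator has not yet tripped, so $\tilde t>0$ and $\tilde i^++\psi\ge0$. At the lower limit the measured current is already below the command, so both signs are reversed. For $m_2>0$, a *limited* cycle therefore satisfies

$$
\theta\in\{\theta_{\min},\theta_{\max}\},\qquad e\,(x^+-\delta e)\ge0. \tag{7}
$$

### C. Voltage Block Modeling

The charge balance [5, Eq. (25)] can be rearranged as

$$
C(\tilde v^+-\tilde v)=T_s\Big[\frac{\tilde i+\tilde i^+}2-\Big(\frac1R+\frac{T_{\rm on}}{2L}\Big)\tilde v\Big]+\Big(\lambda-\frac12\Big)T_{\rm on}(\tilde i^+-\tilde i).
$$

Without further approximation, this becomes

$$
u^+=u+\varepsilon\theta j-hD,\qquad j=\kappa\bar x-u,\qquad \bar x=\frac{x+x^+}2. \tag{8}
$$

### D. Trajectories and Stability

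A *trajectory* is an infinite sequence of regular cycles satisfying (5), (8) and the bounds on $\theta$, with both ramps positive, that is, $0<v<V_{\rm in}$. A trajectory *with the limiter* may also contain limited cycles.

For either class, the model is *globally asymptotically stable* (GAS) if the origin is Lyapunov stable and every trajectory converges to it. Both properties are required for all interference in the sector.

## III. Stability Analysis of Constant On-Time Buck Converters

### A. Current Block

Put $s=x-u$. Since $s=x^++e$, a regular cycle obeys

$$
x^+=rs,\qquad r=\frac{\delta}{1+\delta}\in[-p,q],\qquad p=\frac a{1-a},\quad q=\frac b{1+b}. \tag{9}
$$

For $h<1$, define

$$
\xi=(1-h)x,\qquad y=u-hx,\qquad N=\max\{|\xi|,|s|\},
$$

$$
P=(1-h)p,\qquad Q=(1-h)q,\qquad k=\frac{\kappa}{2(1-h)},\qquad H=\frac h{1-h}.
$$

Then $s=\xi-y$, and (9) reads $\xi^+=\tilde r s$ with $\tilde r\in[-P,Q]$. Equation (8) becomes

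$$
y^+=y+\varepsilon\theta j=(1-\varepsilon\theta)y+\varepsilon\theta\big(k(\xi+\xi^+)-H\xi\big). \tag{10}
$$

Finally, let

$$
\gamma(U)=\min\{(1-P)(1-U),\,1-Q-U\},\qquad
\Gamma(U)=(1-\bar\varepsilon k)\gamma(U)-\bar\varepsilon|H|.
$$

**Lemma 1.** Assume $\bar\varepsilon<1$, $h<1$, $k\le1$, $P<1$ and $0<U<1-Q$. If a regular cycle starts with $N\le M$ and $|y|\le UM$, then

$$
N^+\le(1-\Gamma(U))M,\qquad |\xi+\xi^+|\le(1+Q)M.
$$

*Proof.* Write $\gamma=\gamma(U)>0$, so that $1-\gamma=\max\{P+(1-P)U,\;Q+U\}$. First,

$$
|\xi^+|\le\max\{P,Q\}M\le(1-\gamma)M\le(1-\Gamma(U))M.
$$

The quantity $\xi^+-y=\tilde rs-y$ is affine in $\tilde r$. Its endpoint values are $Qs-y$ and $-P\xi-(1-P)y$. Hence $|\xi^+-y|\le(1-\gamma)M$.

By (10),

$$
s^+=(1-\varepsilon\theta)(\xi^+-y)+\varepsilon\theta\big((1-k)\xi^+-(k-H)\xi\big).
$$

Therefore

$$
|s^+|\le\big[(1-\varepsilon\theta k)(1-\gamma)+\varepsilon\theta(k+|H|)\big]M.
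$$

The bracket increases with $\theta$ and equals $1-\Gamma(U)$ at $\theta_{\max}$. This proves the first bound.

The second bound is immediate for $\tilde r\ge0$. For $\tilde r<0$, the sum $\xi+\xi^+=(1+\tilde r)\xi-\tilde ry$ is a convex combination of $\xi$ and $y$. ∎

The second bound captures what a gain estimate misses. The least damped current mode alternates in sign, and the capacitor responds mainly to the sum of two consecutive valley currents.

### B. Voltage Block

In this subsection and in Theorem 2, $K$ and $c$ denote positive constants that may change from line to line. They depend only on $\kappa$, $\theta_{\min}$, $\theta_{\max}$, $V_{\rm in}/V_{\rm out}$ and $b$. "Small $\varepsilon$" refers to a bound with the same dependence. In particular, none of these depends on $C$, $a$, $\lambda$ or the trajectory.

Along any trajectory with the limiter, $|u|,|d|,|e|,|D|\le K$. Define

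$$
\omega=x^++ae,\qquad d_0=\min\{1-\theta_{\min},\,\theta_{\max}-1\}>0.
$$

**Lemma 2.** For small $\varepsilon$, every cycle of a trajectory with the limiter satisfies

$$
|x|+|\omega|\le K\varepsilon^{-1/2},\qquad d\omega\ge0,\qquad \omega^2\le K\varepsilon^{-1/2}\,d\omega. \tag{11}
$$

*Proof.* Let $K_1$ bound $|u|$ and $|D|$, and suppose that $X=|x[n]|$ exceeds a sufficiently large constant. During the next $\lfloor X/(2K_1)\rfloor$ cycles, $x$ keeps its sign and $|x|\ge X/2$. By (4) and (8), each of these cycles moves $u$ in the same direction by at least

$$
\varepsilon\theta_{\min}(\kappa X/2-K_1)-\kappa\varepsilon K_1/2\ge c\varepsilon X.
$$

Since $u$ is bounded, $\varepsilon X^2\le K$. This bounds $x$, and hence $\omega$.

In a regular cycle, $\omega=(\delta+a)(1+u)d$. Thus $d\omega\ge0$ and $|\omega|\le K|d|$. In a limited cycle, (7) gives $e\omega\ge0$, so $d\omega\ge0$. Moreover $|d|\ge d_0$, so $|\omega|\le K\varepsilon^{-1/2}|d|$. The last inequality in (11) follows in both cases. ∎

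We now construct the storage function. Let

$$
\chi(u)=1-\frac1{\max\{1+u,\;1/(2\theta_{\max})\}},\qquad f(u)=au-\Big(\frac12-a\Big)\chi(u).
$$

Both functions vanish at zero and are Lipschitz on $\mathbb R$ with constant at most $K$.

Equation (5) gives $D=(1+u)\theta-1$. If $1+u\ge1/(2\theta_{\max})$, then $d+\chi(u)=D/(1+u)$. Otherwise $-1<D<-1/2$ and $d+\chi(u)=\theta-2\theta_{\max}$. In both cases,

$$
cD^2\le D\big(d+\chi(u)\big)\le KD^2. \tag{12}
$$

Put $z=y/(1-h/\kappa)$ and $\varepsilon_1=\varepsilon/(1-h/\kappa)$. By (8), $z^+=z+\varepsilon_1\theta j$ in every cycle. Define

$$
E(x,z)=\frac{x^2}2+\frac{z^2}{2\kappa\varepsilon_1}-\int_0^z\Big(x-\frac\zeta\kappa\Big)f'(\zeta)\,\mathrm d\zeta. \tag{13}
$$

For $h=0$, the first two terms are the normalized incremental energy of the inductor and capacitor. The integral is the correction.

**Lemma 3.** Let $a\le1/\kappa$ and let $\varepsilon$ be small. Then

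$$
c\,(x^2+u^2/\varepsilon)\le E\le K(x^2+u^2/\varepsilon), \tag{14}
$$

and the same bounds hold with $y$ in place of $u$. Along every trajectory with the limiter,

$$
E^+-E\le-\frac{d\omega}2-\frac{\theta_{\min}}2\Big(\frac1\kappa-a\Big)u^2-\Big(\frac12-a\Big)D\big(d+\chi(u)\big)+K\varepsilon D^2. \tag{15}
$$

*Proof.* (i) *Size of $E$.* The integral in (13) has modulus at most $K(|x||z|+z^2)\le x^2/4+Kz^2$. For small $\varepsilon$, $E$ is therefore comparable to $x^2+z^2/\varepsilon$. Since $z$ is comparable to $y$ and $|y-u|\le K\varepsilon|x|$, both forms of (14) follow.

(ii) *Increment of $E$.* Changing first $x$ and then $z$ gives the exact identity

$$
E^+-E=-D\big(\bar x-f(z)\big)+\frac{\theta jz}\kappa+\frac{\varepsilon_1\theta^2j^2}{2\kappa}-\int_z^{z^+}\Big(x^+-\frac\zeta\kappa\Big)f'(\zeta)\,\mathrm d\zeta.
$$

We also have

$$
x-\frac u\kappa=\frac j\kappa+\frac D2,\qquad x^+-\frac u\kappa=\frac j\kappa-\frac D2,\qquad z-u=-\frac{h\,(x-u/\kappa)}{1-h/\kappa}.
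$$

With $S=|j|+|D|$, it follows that $|z-u|+|z^+-z|\le K\varepsilon S$, and that the last integrand is bounded by $KS$. Hence

$$
E^+-E\le-D\big(\bar x-f(u)\big)+\frac{\theta ju}\kappa+K\varepsilon(j^2+D^2). \tag{16}
$$

(iii) *Cancellation.* Since $e=D-u$,

$$
\bar x=\omega+\Big(\frac12-a\Big)D+au. \tag{17}
$$

Use $j=\kappa\bar x-u$ and $D-d=\theta u$, and then (17). The first two terms on the right of (16) become

$$
\begin{aligned}
&-d\bar x-\frac{\theta u^2}\kappa+auD-\Big(\frac12-a\Big)D\chi(u)\\
&\qquad=-d\omega-\Big(\frac12-a\Big)D\big(d+\chi(u)\big)-\Big(\frac1\kappa-a\Big)\theta u^2.
\end{aligned}
$$

(iv) *Remainder.* By (17), $j/\kappa=\omega+(1/2-a)D-(1/\kappa-a)u$. Together with (11), this gives

$$
\varepsilon j^2\le K\sqrt\varepsilon\,d\omega+K\varepsilon D^2+K\varepsilon(1/\kappa-a)u^2.
$$

For small $\varepsilon$, the first and last terms use up at most half of the corresponding negative terms in (iii). This proves (15). ∎

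### C. Trajectories That Do Not Decay

For $\varepsilon<1$ and $h<1$, define

$$
a_f=\Big(2-\frac{2h}{2-\varepsilon}\Big)^{-1}.
$$

**Proposition 1.** With or without the limiter, the model is not GAS in any of these cases:

1. $a\ge1/\kappa$;
2. $\lambda=1/2$ and $a\ge1/2$;
3. $\varepsilon<1$, $h<1$ and $a>a_f$.

*Proof.* We construct nonzero periodic trajectories of regular cycles. Their amplitudes can be arbitrarily small, so the bounds on $\theta$ and $v$ hold.

In case 1, take a small constant $u\ne0$, with $x=u/\kappa$ and $\theta=1/(1+u)$. Then $D=j=0$ and $e=-u$, so (6) holds with $\delta=-1/\kappa$.

In the other cases take $x[n]=(-1)^nX$. Equations (5) and (8) reduce to

$$
\theta=\frac{1+2x}{1+u},\qquad u^+=u-\varepsilon u\,\frac{1+2x}{1+u}-2hx.
$$

In case 2 we have $h=0$, and $u\equiv0$ is a solution with $x^+/e=-1/2$.

In case 3, the two-cycle map for $u$ has derivative $(1-\varepsilon)^2\ne1$ at $X=u=0$. The implicit function theorem gives a solution of period two with $u=2hx/(2-\varepsilon)+O(X^2)$. Along it,

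$$
\frac{x^+}{e}=\frac{-x}{2x-u}=-a_f+O(X),
$$

which lies in $[-a,b]$ for small $X$. ∎

### D. Overall System

The first theorem uses only the capacitor condition in (1).

**Theorem 1.** Assume $\bar\varepsilon<1$, and consider trajectories without the limiter.

(i) For every $\lambda$, the model is GAS if $(1+\kappa)\max\{p,q\}<1$. This holds whenever $g(\hat\alpha,\hat\beta)<1/\kappa$, and in particular under (1).

(ii) Let $h<1$ and $U_0=k(1+Q)+|H|$. The model is GAS if $P<1$, $U_0<1-Q$ and $\Gamma(U_0)>0$.

(iii) If $\lambda=1/2$ and $b<1/\kappa-1/2$, the model is GAS if and only if $a<1/2$.

In each stable case, convergence is exponential and positivity of the ramps is not needed.

*Proof.* (i) Let $\rho=\max\{p,q\}$, and choose $\kappa'>\kappa$ with $\rho(1+\kappa')<1$. Put $M=\max\{|x|,|u|/\kappa'\}$. By (9), $|x^+|\le\rho(1+\kappa')M$. Equation (8) reads

$$
u^+=(1-\varepsilon\theta)u+\Big(\frac{\kappa\varepsilon\theta}2-h\Big)x+\Big(\frac{\kappa\varepsilon\theta}2+h\Big)x^+.
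$$

All three coefficients are nonnegative by (4) and $\bar\varepsilon<1$. Thus

$$
|u^+|/\kappa'\le\big[1-\varepsilon\theta_{\min}(1-\kappa/\kappa')\big]M,
$$

and $M$ contracts by a fixed factor in every cycle.

For constant $\delta$, the current block $x^+=r(x-u)$ has $\mathcal L_2$ gain $|r|/(1-|r|)$ if $|r|<1$, and infinite gain otherwise. Any finite gain bound $g$ for the sector therefore forces $\rho<1$ and $g\ge\rho/(1-\rho)$. Hence $\kappa g<1$ implies $\rho(1+\kappa)<1$.

(ii) We have $k\le U_0<1$. Choose $U\in(U_0,1-Q)$ with $\Gamma(U)>0$, and use the norm $M=\max\{N,|y|/U\}$. Lemma 1 and (10) give

$$
N^+\le(1-\Gamma(U))M,\qquad |y^+|/U\le\big[1-\varepsilon\theta_{\min}(1-U_0/U)\big]M.
$$

Again $M$ contracts by a fixed factor.

(iii) Here $h=H=0$. The condition $P<1$ becomes $a<1/2$. The condition $U_0<1-Q$ becomes $\kappa(1+q)/2<1-q$, which is $b<1/\kappa-1/2$. These two conditions imply $\Gamma(U_0)>0$, so (ii) applies. Proposition 1 gives the converse. ∎

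The second theorem treats every $\kappa$ and $b$, and includes the limiter.

**Theorem 2.** Fix $V_{\rm in}$, $V_{\rm out}$, $L$, $R$, $T_{\rm on}$, the off-time limits and $b$. There are constants $C_0$ and $K_2>0$, independent of $a$ and $\lambda$, such that the following hold for all $C\ge C_0$, with or without the limiter.

(i) If $\lambda=1/2$ or $\kappa>2$, the model is GAS if and only if

$$
a<\min\Big\{\frac12,\;\frac{\tau_2+T_{\rm on}/2}{T_s^{\rm ss}}\Big\}.
$$

(ii) If $\kappa<2$, the model is GAS for $a<(1-3\bar\varepsilon|H|)/(2-h)$ and is not GAS for $a>a_f$. Both bounds equal $1/(2-h)+O(C^{-2})$.

(iii) If $\kappa=2$, the model is GAS for $a\le1/2-K_2\varepsilon$ and is not GAS for $a>a_f$. Both bounds equal $1/2+O(C^{-1})$.

*Proof.* Large $C$ means small $\varepsilon$. Proposition 1 gives all the negative statements, and the expansions of the bounds follow from (3). It remains to prove stability for trajectories with the limiter, which include those without it.

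*Case A: $a<1/\kappa$ and $a\le1/2-K_2\varepsilon$.* By (12) and (15), we can fix $K_2$ so that

$$
E^+-E\le-\frac{d\omega}2-\frac{\theta_{\min}}2\Big(\frac1\kappa-a\Big)u^2-\varepsilon D^2.
$$

With (14), this proves Lyapunov stability. Summing over the cycles shows that $d\omega$, $u$ and $D$ tend to zero. Then $\omega\to0$ by (11), so $x^+=\omega-a(D-u)\to0$.

This proves (iii). It also proves (i) for $\kappa>2$, because then $1/\kappa\le1/2-K_2\varepsilon$ for small $\varepsilon$.

*Case B: $\kappa=2$, $\lambda=1/2$ and $a<1/2$.* Put

$$
\omega_0=x^++\frac e2=\omega+\Big(\frac12-a\Big)e,\qquad E_0=\frac{x^2}2-\frac{xu}2+\frac{u^2}{4\varepsilon}.
$$

The form $E_0$ is positive definite for $\varepsilon<2$. We have $\bar x-u/2=\omega_0$ and $u^+-u=2\varepsilon\theta\omega_0$. Expanding,

$$
\begin{aligned}
E_0^+-E_0&=-D\omega_0+\theta u\omega_0+\varepsilon\theta\omega_0(\theta\omega_0-x^+)\\
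&=-d\omega_0\Big[1-\varepsilon\theta\Big(\omega_0+\frac{1+u}2\Big)\Big].
\end{aligned}
$$

By (11), the bracket is at least $1/2$ for small $\varepsilon$. Since $de=e^2/(1+u)$, we also have $d\omega_0\ge d\omega+c(1/2-a)e^2$. Thus $E_0$ is nonincreasing, $d\omega\to0$ and $e\to0$. Using (11) again gives $x\to0$, and then $u=x-x^+-e\to0$. This proves (i) for $\kappa=2$.

*Case C: $\kappa<2$ and $a<(1-3\bar\varepsilon|H|)/(2-h)$.* The hypothesis gives

$$
1-P=\frac{1-(2-h)a}{1-a}>3\bar\varepsilon|H|. \tag{18}
$$

It also gives $a\le1/2+K\varepsilon$, so $1/\kappa-a\ge c$ for small $\varepsilon$. By (12) and (15),

$$
E^+-E\le-\frac{d\omega}2-cu^2+K\varepsilon D^2. \tag{19}
$$

Near the threshold, this estimate alone does not force $E$ to decrease. We combine it with Lemma 1 in three steps.

*Step 1: Every trajectory enters a fixed sublevel set.* Suppose a cycle has $E^+>E-\varepsilon$. Since $D$ is bounded, (19) gives $u^2+d\omega\le K\varepsilon$. We then have $|\omega|\le K$. This always holds in a regular cycle, and in a limited cycle it follows from $|d|\ge d_0$. Hence $|x|\le K$, and (14) gives $E\le K_3$ for a constant $K_3$.

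So $E$ falls by at least $\varepsilon$ whenever $E>K_3$. In every cycle, $E^+\le E+1$ for small $\varepsilon$. The set $\Omega=\{E\le K_3+1\}$ is therefore reached in finitely many cycles and is never left.

*Step 2: Lemma 1 applies in $\Omega$.* By (14), in $\Omega$ we have $|x|\le K$ and $|u|\le K\sqrt\varepsilon\le1/2$. A limited cycle there has $|e|\ge d_0/2$ and $e\omega\ge0$, so $-a\le x^+/e\le K$. Every cycle in $\Omega$ is thus regular for a larger sector $[-a,b_1]$, where $b_1\ge b$ is independent of $\varepsilon$, $a$ and $\lambda$.

Define $q$, $Q$ and $\Gamma$ using $b_1$, and put $U=(1-q)/4$. For small $\varepsilon$,

$$
k\le1,\qquad \bar\varepsilon\le1/2,\qquad Q\le q+U,\qquad \bar\varepsilon|H|<U.
$$

In particular $1-Q-U\ge2U$. By (18),

$$
\Gamma(U)\ge\min\Big\{\frac38(1-P),\;U\Big\}-\bar\varepsilon|H|>0.
$$

*Step 3: A common Lyapunov function.* In $\Omega$ we have $|\xi^+|\le N$, so $|x|+|D|\le KN$. Also $u^2\ge c\varepsilon E-\varepsilon x^2$ by (14). Inequality (19) therefore gives constants $c_4,K_4>0$ such that

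$$
E^+\le(1-c_4\varepsilon)E+K_4\varepsilon N^2.
$$

Set $A=2K_4/c_4$ and $W=\max\{E,AN^2\}$. For small $\varepsilon$, it follows that $E^+\le(1-c_4\varepsilon/2)W$.

Now take $M=\sqrt{W/A}$. Then $N\le M$, and for small $\varepsilon$,

$$
y^2\le K\varepsilon E\le KA\varepsilon M^2\le U^2M^2.
$$

Lemma 1 yields $N^+\le(1-\Gamma(U))M$. Consequently

$$
W^+\le\max\big\{1-c_4\varepsilon/2,\;(1-\Gamma(U))^2\big\}\,W.
$$

The factor is less than one, and $\Omega$ is a neighborhood of the origin. With Step 1, this proves GAS and hence (ii). For $\lambda=1/2$, the hypothesis of Case C is exactly $a<1/2$, which completes (i). ∎

The bound $C_0$ cannot in general be independent of $b$. For $\lambda=1/2$ and $\delta\equiv b$, the linearization of (8) and (9) has determinant $q\,(1+\varepsilon(\kappa/2-1))$. If $\kappa>2$, this exceeds one as soon as $b\varepsilon(\kappa/2-1)>1$, even for $a=0$.

## IV. Case Studies

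The converter in [5] has $V_{\rm in}=12$ V, $V_{\rm out}=2.2$ V, $L=240$ nH, $C=100\ \mu$F and $T_{\rm on}=100$ ns. Table I compares the thresholds reported there with ours, for trajectories without the limiter. We take any $b\le1/2$ and any off-time limits with $T_s^{\max}\le9T_s^{\rm ss}$, which ensures $\bar\varepsilon<1$.

**Table I. Stability thresholds for $a=|\hat\alpha|$**

| Case | $R$ | $\kappa$ | $\varepsilon$ | Sufficient bound in [5] | Exact, $\lambda=1/2$ | Any $\lambda$ |
|---|---|---|---|---|---|---|
| 1 | 0.4 Ω | 0.839 | 0.0148 | 0.24 | 0.5 | between 0.498 and 0.501 |
| 2 | 0.05 Ω | 0.112 | 0.110 | 0.44 | 0.5 | between 0.498 and 0.501 |

The exact values follow from Theorem 1(iii), since $1/\kappa-1/2>0.69$ in both cases.

For arbitrary $\lambda$, we have $|h|,|H|\le0.00114$, $k\le0.421$, $Q\le0.334$ and $U_0\le0.563$. If $a\le0.498$, then $P\le0.9932$ and $\gamma(U_0)\ge0.0029$. Hence

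$$
\Gamma(U_0)\ge0.579\times0.0029-0.00114>0,
$$

and Theorem 1(ii) applies. The upper bound follows from Proposition 1, because $a_f<0.501$.

A switched-circuit simulation of Case 1 in [5] loses stability after a current step with $|\hat\alpha|=0.48$. Theorem 1 excludes this behavior in the model while all cycles are regular and $\delta\in[-0.48,0.5]$. That simulation must therefore depart from the model or from these hypotheses.

One possible reason is that the sector is measured against the instantaneous ramp. A fixed interference slope of $0.48V_{\rm out}/L$ gives $\delta<-1/2$ as soon as $v<0.96V_{\rm out}$. We have not repeated the simulation and do not claim that this is the cause. In a design, the sector should be evaluated at the lowest output voltage of the transient.

## V. Conclusion

For the *5S* model with mid-on-time sampling, positive ramps and a sufficiently large capacitor, the large-signal interference margin is exactly $\min\{1/2,1/\kappa\}$, whether or not the limiter acts. Under these conditions, a converter with nonnegative steady-state valley current keeps the full fixed-ramp margin of $1/2$, measured against the instantaneous ramp. The off-time limits and the upper sector bound enter only through the required capacitance.

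We have not computed $C_0$, so Theorem 1 is the test to apply to a given design. For $\lambda\ne1/2$ and $\kappa\le2$, the margin is bracketed but not determined exactly. The boost converter and the unapproximated switched circuit are not treated here.
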